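# Sharp Oracle Inequalities for the Sparse Additive Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the oracle inequality of Zhao and Liu (2012) for the sparse additive machine (SAM), a hinge loss classifier with $p$ basis functions for each of $d$ variables and a group lasso constraint. For a bounded radius and bounded marginal densities, their remainder is $\sqrt{p\log d/n}$, and later work reduces it to $\sqrt{(p+\log d)/n}$. We show that, in high dimensions, the minimax remainder among estimators obeying the constraint is $\sqrt{(Lp+\log d)/n}$, where $L$ bounds the risk of the oracle. The SAM attains this rate up to logarithmic factors, and a one-pass algorithm attains it up to a constant. We also determine the minimax remainder when the constraint may be exceeded by a factor $1+\tau$. Finally, when the constraint binds in the population, the SAM has remainder $p/n+\sqrt{\log d/n}$ at any noise level. No margin or restricted eigenvalue condition is used.

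## 1 Introduction

Support vector machines are trained with the hinge loss, which is neither smooth nor strongly convex. Zhao and Liu (2012) combined this loss with a sparse additive model. Their Theorem 5.1 bounds the excess hinge risk by an approximation error plus a remainder, and they describe the resulting rate as optimal up to a logarithm.

In this paper we determine the optimal remainder. For orientation, suppose that the sum of the $L_2$ norms of the components and the marginal densities are bounded by large constants, that $d\ge n^3$, and that $p^2\log d\lesssim n$. Reading the radius in this way is the most favorable choice for the original theorem. Let $L$ bound the best hinge risk in the constraint set.

| Result | Remainder |
|---|---|
| Zhao and Liu (2012); Cortes et al. (2010) | $\sqrt{p\log d/n}$ |
| Maurer et al. (2014) | $\sqrt{(p+\log d)/n}$ |
| SAM (Theorem 5.1) | $\sqrt{(Lp+1)\log d/n}\,\log^{5/2}n$ |
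| SAM, binding constraint (Theorem 5.3) | $p/n+\sqrt{\log d/n}$ |
| Minimax within the constraint (Theorem 5.4) | $\sqrt{(Lp+\log d)/n}$ |
| Minimax with radius enlarged by $1+\tau$ (Theorem 5.4) | $\sqrt{\frac{Lp}{n}}+\min\Big\{\sqrt{\frac{\log d}{n}},\sqrt{\frac{Lp\log d}{n}}+\frac{p\log d}{n\tau}\Big\}$ |

Take $p\asymp n^{1/5}$ and $d$ polynomial in $n$, and ignore logarithms. The earlier bounds are then $n^{-2/5}$. The SAM in fact achieves $n^{-1/2}$ if $L\lesssim1/p$ or if the constraint binds by a fixed amount. Within the constraint, $n^{-1/2}$ is the minimax rate even for separable data. Doubling the radius improves the separable rate to $n^{-4/5}$.

The best earlier bound we know under these assumptions comes from the Rademacher estimate of Maurer et al. (2014). Faster rates have been obtained in two other ways.

1. Tarigan and van de Geer (2006), Alquier et al. (2019) and Lv et al. (2021) assume margin or Bernstein conditions, which we do not.
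2. Bounds that improve with the oracle risk are known for a single kernel (Zhang, 2003), smooth losses (Srebro et al., 2010), finite dimensional hinge loss prediction (Qian et al., 2024), and improper learning of VC classes (Mathiasen et al., 2026). They do not give the rates above for estimators confined to a group lasso ball.

Our starting point is that all $d$ blocks of the SAM are generated by one dual vector. Either this vector has small $\ell_1$ norm, or few observations have positive loss. Both cases reduce the cost of estimating the blocks.

Section 2 fixes notation, and Section 3 derives this property of the SAM. Section 4 presents the one-pass algorithm. Section 5 contains the oracle inequalities for the SAM and the minimax theorem.

## 2 Notations and Assumptions

We observe i.i.d. copies $(x_i,y_i)$, $i\le n$, of $(X,Y)\in[0,1]^d\times\{\pm1\}$. Let $\psi_0=1,\psi_1,\ldots$ be orthonormal in $L_2[0,1]$, with $|\psi_k|\le\kappa$. Put $\Psi=(\psi_1,\ldots,\psi_p)^T/(\kappa\sqrt p)$. Our upper bounds use only that $\|\Psi\|_2\le1$. For additive functions we write

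$$f(x)=b+\sum_{j=1}^d\beta_j^T\Psi(x_j),\qquad \|f\|=\sum_j\|\beta_j\|_2,\qquad \mathcal F_s=\{f:\|f\|\le s\}.$$

Let $R(f)=\mathbb E(1-Yf(X))_+$, let $R_n$ be its empirical version, and let $R_s=\inf_{\mathcal F_s}R$. Clipping $b$ to $[-s-1,s+1]$ never increases the loss of $f\in\mathcal F_s$. Hence there is a minimizer $f^*$ with $|b|\le s+1$.

Let $\mathcal P(L,\lambda)$ be the set of distributions satisfying

$$R_s\le L,\qquad \mathbb E\,\Psi(X_j)\Psi(X_j)^T\preceq\lambda I\quad\text{for all }j.$$

The dependence between coordinates is arbitrary, and $\mathcal P(1,1)$ contains every distribution. Throughout, $n\ge\max(p,3)$, $s\ge1$, $0\le L\le1$, and

$$\Delta:=\frac{s^2\log(nd)}n\le\lambda\le1 .$$

Since $\lambda$ is only an upper bound, it may always be raised to $\Delta$. The table in Section 1 corresponds to $s\asymp\sqrt p$ and $\lambda\asymp1/p$.

The approximation error of Zhao and Liu is $\eta=R_s-R_\infty$. For an additive estimator, Markov's inequality turns $\mathbb ER(\widehat f)\le R_s+r$ into their form $R(\widehat f)-R_\infty=O_P(\eta+r)$. Constants $C$ are absolute, except that constants in the lower bounds may depend on $\kappa$.

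We will need a bound on the intercept. Let $\pi=\min_y\mathbb P(Y=y)$ and $f\in\mathcal F_s$. On the event $\{Y=-\operatorname{sign}b\}$ the loss is at least $|b|-|f-b|$, and $\mathbb E(f-b)^2\le s^2\lambda$. The Cauchy–Schwarz inequality gives

$$|b|\le R(f)/\pi+s\sqrt{\lambda/\pi},\qquad\text{and hence}\qquad \pi b^2\le2|b|R(f)+s^2\lambda. \tag{1}$$

Besides symmetrization and contraction (Ledoux and Talagrand, 1991), we use three standard tools.

**Matrix Chernoff bound** (Tropp, 2012). Suppose a sum of independent positive semidefinite $p\times p$ matrices of norm at most one has mean $\preceq\mu I$. Then its norm exceeds $e^2\mu$ with probability at most $p\exp(-e^2\mu)$. Since $n\lambda\ge\log(nd)$, a sample of size $2n$ satisfies, with probability at least $1-n^{-2}$,

$$\sum_{i\le2n}\Psi(x_{ij})\Psi(x_{ij})^T\preceq15n\lambda I\quad\text{for all }j. \tag{2}$$

**Rademacher suprema.** Let $T\subset\mathbb R^n$ lie in the centered Euclidean ball of radius $\rho$, with covering numbers $\mathcal N(T,\cdot)$. Let $Z=\sup_{t\in T}\sum_i\sigma_it_i$ for independent uniform signs $\sigma_i$. Dudley's bound and concentration (see Srebro et al., 2010; Maurer et al., 2014) give, for $0<\delta\le\rho$ and $x>0$,

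$$\mathbb EZ\le C\delta\sqrt n+C\int_\delta^\rho\sqrt{\log\mathcal N(T,v)}\,dv,\qquad \mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(8\rho^2)}. \tag{3}$$

**Maurey's argument** (Pisier, 1981). The average of $k$ i.i.d. vectors of Euclidean norm at most $\rho$ has mean squared distance at most $\rho^2/k$ from its expectation.

## 3 Sparse Additive Machine

For $\nu\ge0$, let

$$\widehat f_\nu\in\operatorname*{argmin}_{f\in\mathcal F_s}\{R_n(f)+\nu\|f\|\}$$

be any measurable choice of minimizer with $|b|\le s+1$. The case $\nu=0$ is the constrained SAM. For $\nu>0$, this is a point on the regularization path of the SAM at which the norm is at most $s$ and the penalty is at least $\nu$.

For $\alpha\in\mathbb R^n$, write $B_j(\alpha)=\sum_i\alpha_i\Psi(x_{ij})$.

**Lemma 3.1** *Let $\nu>0$ and $\widehat L=R_n(\widehat f_\nu)$, and let $\widehat q$ be the fraction of observations with positive loss. There are $\Lambda\ge\nu$, $\alpha\in\mathbb R^n$, and $\theta_j\ge0$ with $\sum_j\theta_j\le1$, such that*

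$$\widehat\beta_j=\theta_jB_j(\alpha),\qquad \|B_j(\alpha)\|_2\le s,\qquad \|\alpha\|_1\le s^2+s\widehat L/\Lambda,\qquad \widehat q\le\widehat L+\Lambda s.$$

**Proof** By Slater's condition, $\widehat f_\nu$ minimizes $R_n(f)+\Lambda\|f\|$ for some $\Lambda\ge\nu$. Let $W_i=1-y_i\widehat f_\nu(x_i)$. The optimality conditions give $a_i\in[0,1]$, equal to one if $W_i>0$ and to zero if $W_i<0$, such that $\sum_ia_iy_i=0$. Moreover, $m_j=n^{-1}\sum_ia_iy_i\Psi(x_{ij})$ satisfies

$$\|m_j\|_2\le\Lambda,\qquad \widehat\beta_j=\|\widehat\beta_j\|_2\,m_j/\Lambda.$$

Therefore $\widehat L=n^{-1}\sum_ia_iW_i=n^{-1}\sum_ia_i-\Lambda\|\widehat f_\nu\|$, so that $\widehat q\le n^{-1}\sum_ia_i\le\widehat L+\Lambda s$. Take $\theta_j=\|\widehat\beta_j\|_2/s$ and $\alpha_i=sa_iy_i/(n\Lambda)$. ∎

## 4 Computational Algorithm

The algorithm makes one pass over the data and costs $O(ndp)$ operations. It belongs to the Perceptron and Winnow family of Grove et al. (2001), followed by the usual averaging (Cesa-Bianchi et al., 2004). The idea that a curved constraint can substitute for a curved loss appears in Huang et al. (2017). Our constraint is curved only within blocks.

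### 4.1 Block Updates

Fix $c\ge1\ge\gamma>0$, $\gamma_0\ge0$ and $0\le\epsilon\le1/2$. Start with $G_0=0\in\mathbb R$ and $G_j=0\in\mathbb R^p$. In round $t$, set

$$\varrho_j=\sqrt{\|G_j\|_2^2+c^2},\qquad v_j=\frac{G_j}{\varrho_j},\qquad w_j=\frac{e^{\gamma\varrho_j}}{\sum_ke^{\gamma\varrho_k}},$$

$$g_t(x)=\gamma_0G_0+s\sum_jw_jv_j^T\Psi(x_j).$$

If $y_tg_t(x_t)<1-\epsilon$, update by adding $y_t$ to $G_0$ and $y_t\Psi(x_{tj})$ to each $G_j$. After $m=\lfloor n/2\rfloor$ rounds, output

$$\widetilde f=\frac1{(1-\epsilon)m}\sum_{t\le m}g_t\in\mathcal F_{s/(1-\epsilon)}.$$

### 4.2 Convergence Analysis

Let $U=\gamma^{-1}\log(d^{-1}\sum_je^{\gamma\varrho_j})\ge c$. In round $t$, put

$$q_t=\sum_jw_j(v_j^T\Psi(x_{tj}))^2\le1,\qquad \omega_t=\sum_jw_j/\varrho_j\le1/c.$$

**Lemma 4.1** *After updates in any set $I$ of rounds, and for every $f\in\mathcal F_s$ with intercept $b$,*

$$sU+\frac{\gamma_0G_0^2}2\le sc+\sum_{t\in I}\Big(y_tg_t(x_t)+2s\gamma q_t+s\omega_t+\frac{\gamma_0}2\Big), \tag{4}$$

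$$sU+bG_0\ge\sum_{t\in I}y_tf(x_t)-\frac{s\log d}\gamma. \tag{5}$$

**Proof** Let $z_j=y_t\Psi(x_{tj})$. The increment $\delta_j$ of $\varrho_j$ satisfies $|\delta_j|\le1$ and $0\le\delta_j-v_j^Tz_j\le1/(2\varrho_j)$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the increment of $U$ is at most

$$\sum_jw_j(\delta_j+\gamma\delta_j^2)\le\sum_jw_jv_j^Tz_j+2\gamma q_t+\omega_t.$$

The increment of $G_0^2/2$ is $y_tG_0+1/2$. Summing proves (4). Inequality (5) follows from $U\ge\max_j\|G_j\|_2-\gamma^{-1}\log d$. ∎

**Theorem 4.2** *The parameters can be chosen so that either of the following holds uniformly over $\mathcal P(L,\lambda)$.*

*(a) $\widetilde f\in\mathcal F_s$ and $\mathbb ER(\widetilde f)\le R_s+C(s\sqrt{L/n}+\sqrt{\lambda\Delta})$.*

*(b) For a given $0<\tau\le1$, $\widetilde f\in\mathcal F_{(1+\tau)s}$ and $\mathbb ER(\widetilde f)\le R_s+C(\sqrt{L\Delta}+\Delta/\tau)$.*

**Proof** Take $f=f^*$, so that $|b|\le2s$, and let $H=\sum_{t\le m}(1-y_tf^*(x_t))_+$. Combining (4), (5) and $bG_0\le\gamma_0G_0^2/2+b^2/(2\gamma_0)$ gives

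$$\sum_{t\le m}(1-\epsilon-y_tg_t(x_t))_+\le H+sc+\frac{s\log d}\gamma+\frac{b^2}{2\gamma_0}+\sum_{t\in I}\Big(2s\gamma q_t+s\omega_t+\frac{\gamma_0}2-\epsilon\Big). \tag{6}$$

The state in round $t$ is independent of $(x_t,y_t)$. Thus $\mathbb Eq_t\le\lambda$, and by convexity the left side has expectation at least $(1-\epsilon)m\,\mathbb ER(\widetilde f)$. Also $\mathbb EH=mR_s$.

For (b), take $\epsilon=\min\{\tau/2,\sqrt{\Delta/L}\}$, $\gamma=1/c=\epsilon/(4s)$ and $\gamma_0=\epsilon/2$. The last sum in (6) is nonpositive, so the right side is at most $H+8s^2\log(ed)/\epsilon$. The claim follows from $(1-\epsilon)^{-1}\le1+2\epsilon$.

For (a), let $n_+$ and $n_-$ count the two labels among observations $m+1,\ldots,2m$. Put $\widehat\pi=(1+\min(n_+,n_-))/(m+1)$ and $r=s\sqrt{(L+\lambda)/n}$. Take

$$\epsilon=0,\qquad c=4s+\sqrt{nL},\qquad \gamma=\sqrt{\frac{\log(nd)}{n\lambda}},\qquad \gamma_0=\min\{1/2,\ r/\widehat\pi\}.$$

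Write $Q=\sum_{t\le m}q_t$ and $D=sc+s\log(ed)/\gamma+b^2/\gamma_0+2s\gamma Q$.

We first show that $\omega_t$ decays with the number of updates. After $k$ updates, (4) gives $\gamma_0G_0^2/2\le3k/2+2s\gamma Q$. Hence

$$bG_0\le\gamma_0G_0^2/4+b^2/\gamma_0\le3k/4+s\gamma Q+b^2/\gamma_0,$$

and (5) yields $sU\ge k/4-H-D$. So $U\ge k/(8s)$ once $k\ge8(H+D)$.

Since $w_j=e^{\gamma(\varrho_j-U)}/d$, the blocks with $\varrho_j<U/2$ have total weight at most $e^{-\gamma U/2}$. For such $k$, the next update therefore has $\omega_t\le16s/k+c^{-1}e^{-\gamma k/(16s)}$. Using $\omega_t\le1/c$ for smaller $k$, we obtain

$$s\sum_{t\in I}\omega_t\le8sH/c+7D+16s^2\log(en).$$

Next we treat the intercept. If $\gamma_0|G_0|\ge s+1$, no update increases $|G_0|$. Thus $\gamma_0|G_0|\le s+2$. Also $|I|$ is at most $|G_0|$ plus twice the number of rounds carrying the less likely label. We have $\mathbb E\widehat\pi\le\pi+2/n$. The inequality $\mathbb E[(m+1)/(1+\operatorname{Bin}(m,u))]\le1/u$ gives $\pi\,\mathbb E\widehat\pi^{-1}\le2$. By (1), $\pi b^2\le4nr^2$. Since $nr\ge1$,

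$$\mathbb E\,\gamma_0|I|/2\le nr+2s,\qquad \mathbb E\,b^2/\gamma_0\le16s^2+4nr.$$

Every term on the right of (6) other than $H$ now has expectation at most $C(s\sqrt{nL}+n\sqrt{\lambda\Delta})$. Divide by $m$. ∎

## 5 Theoretical Properties

### 5.1 Oracle Inequalities for the SAM

**Theorem 5.1** *Let $\nu=\sqrt{(L+\lambda)\log(nd)/n}$. For every distribution in $\mathcal P(L,\lambda)$,*

$$\mathbb ER(\widehat f_\nu)\le R_s+Cs\sqrt{\frac{(L+\lambda)\log(nd)}n}\,\log^{5/2}n.$$

**Proof** Add an independent sample indexed by $n+1,\ldots,2n$. Put $\ell=\log(nd)\log n$ and $W_i(f)=1-y_if(x_i)$. We slice the loss into layers

$$\phi_u(w)=\min\{(w-u)_+,u\},\qquad u\in\{2^k/n:k\ge0\},\quad u\le4s.$$

There are $O(\log n)$ layers, and $w_+=\min(w_+,1/n)+\sum_u\phi_u(w)$ for $w\le4s$.

*Step 1: a uniform bound for each layer.* Extend $B_j$ to $\alpha\in\mathbb R^{2n}$. For $A\ge s^2$, let $\mathcal G(A)$ consist of the functions with $|b|\le2s$ and $\beta_j=\theta_jB_j(\alpha)$, where

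$$\theta_j\ge0,\qquad \sum_j\theta_j\le1,\qquad \|\alpha\|_1\le A,\qquad \max_j\|B_j(\alpha)\|_2\le s.$$

Let $T(u,N,A)$ be the set of vectors $(\phi_u(W_i(f)))_{i\le2n}$, $f\in\mathcal G(A)$, that have at most $N$ nonzero entries. These vectors have norm at most $u\sqrt N$.

The class $\mathcal G(A)$ and the event (2) are unchanged when observations $i$ and $n+i$ are swapped. Condition on the unordered pairs, assume (2), and apply (3) to $\sum_{i\le n}\sigma_i(t_{n+i}-t_i)$. Use the covering bounds of Lemma 5.2 below and $\delta=\sqrt N/n^2$. We find that, with probability at least $1-2n^{-2}$, all $t\in T(u,N,A)$ satisfy

$$\sum_{i\le n}(t_{n+i}-t_i)\le\min\Big\{\sqrt{uNA'}+w,\ \ Cs\sqrt{N\ell}\,\log n\Big\}, \tag{7}$$

where $A'=CA\ell$ and $w=Cn\sqrt{\lambda\Delta}\log n$. This holds simultaneously for all layers and all integers $N\le2n$ and $s^2\le A\le3n$. Indeed, the union bound costs $Cu\sqrt{N\log n}$, which both terms absorb because $u\le4s\le4A$.

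*Step 2: counting the points in each layer.* Use the notation of Lemma 3.1 and take $A=\lceil s^2+s\widehat L/\Lambda\rceil$. Comparison with $f=0$ gives $\widehat L\le1$. Since $\nu s\ge\Delta$, we have $A\le3n$. Moreover $\widehat f_\nu\in\mathcal G(A)$. According as $\Lambda s\ge\widehat L$ or not,

$$A\le3s^2\qquad\text{or}\qquad\widehat q\le2\widehat L. \tag{8}$$

Let $S_u$ and $S_u'$ be the sums of $\phi_u(W_i(\widehat f_\nu))$ over the original and the added sample. Let $N_u=\#\{i\le2n:W_i(\widehat f_\nu)>u\}$. Then

$$S_u\le V_u:=n\min\{u\widehat q,\widehat L\},$$

and $V_u$ is nondecreasing in $u$. Each point counted by $N_{2u}$ contributes $u$ to $S_u+S_u'$. Hence (7) gives

$$2uN_{2u}\le4V_u+2\sqrt{uN_uA'}+2w\le4V_u+\tfrac12uN_u+2(A'+w).$$

At the first layer $uN_u\le2$. By induction,

$$uN_u\le8V_u+4(A'+w)\quad\text{for every layer.}$$

*Step 3: summing the layers.* If $V_u\le A'+w$, the first bound in (7) gives $S_u'-S_u\le5(A'+w)$.

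Otherwise $uN_u\le12V_u$. In the first case of (8), use the first bound in (7) with $uN_u\le12n\widehat L$. In the second case, use the second bound with $N_u\le24n\widehat L$. In all cases,

$$S_u'-S_u\le C\Big(A\ell+w+s\sqrt{n\widehat L\ell}\,\log n\Big).$$

Sum over the layers, divide by $n$ and take expectations. The loss below $1/n$ and the exceptional event contribute at most $1/n+8s/n^2$. Since $A\le2s^2+s\widehat L/\nu$,

$$\mathbb ER(\widehat f_\nu)\le\mathbb E\widehat L+C\log^{5/2}n\,\Big\{\Delta+\frac{\Delta\,\mathbb E\widehat L}{\nu s}+\sqrt{\lambda\Delta}+\sqrt{\Delta\,\mathbb E\widehat L}\Big\}.$$

Comparison with $f^*$ gives $\mathbb E\widehat L\le R_s+\nu s\le2(L+\lambda)$. As $\nu s=\sqrt{(L+\lambda)\Delta}$, each term in braces is at most $2\nu s$. ∎

**Lemma 5.2** *On the event (2), for $N\ge1$ and $0<\varepsilon\le4s$,*

$$\log\mathcal N\big(T(u,N,A),8\varepsilon\sqrt N\big)\le C\min\Big\{\frac{A\ell}\varepsilon+\frac{n^2\lambda\Delta}{N\varepsilon^2},\ \frac{s^2\ell}{\varepsilon^2}\Big\}.$$

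**Proof** We first show that $\{f:b=0,\|f\|\le\rho\}$ has an $\varepsilon$-cover in the supremum norm on the $2n$ points of log-size at most $C\rho^2\ell/\varepsilon^2$. We derive this from a mistake bound, following Zhang (2002).

We may assume $\varepsilon\le\rho$. Run the updates of Section 4 with radius $\rho$, $\gamma_0=0$ and $\gamma=1/c=\varepsilon/(6\rho)$. Update at any point where $|f-g_t|>\varepsilon$, using the label $\operatorname{sign}(f-g_t)$. After $k$ updates, Lemma 4.1 gives

$$k\varepsilon\le6\rho^2\log(ed)/\varepsilon+k\varepsilon/2.$$

So the procedure stops within $12\rho^2\log(ed)/\varepsilon^2$ updates, each chosen from $4n$ possibilities. Its possible outputs form the cover.

Take $\rho=s$ and round the intercept to accuracy $\varepsilon$. The function $\phi_u$ is 1-Lipschitz, and two vectors of $T(u,N,A)$ differ in at most $2N$ entries. This proves the second bound.

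For the first, fix $f\in\mathcal G(A)$. Let $\widetilde\alpha$ be the average of $\lceil A/\varepsilon\rceil$ i.i.d. vectors from $\{0,\pm Ae_1,\ldots,\pm Ae_{2n}\}$ with mean $\alpha$. By Maurey's argument, some realization satisfies

$$\sum_j\theta_j\|B_j(\alpha)-B_j(\widetilde\alpha)\|_2\le\sqrt{A\varepsilon}.$$

This remains true if each $B_j(\widetilde\alpha)$ is replaced by its projection $\widetilde B_j$ on the ball of radius $s$. Thus

$$f=b+\sum_j\theta_j\widetilde B_j^T\Psi(x_j)+h,\qquad \|h\|\le\sqrt{A\varepsilon}.$$

Specifying $\widetilde\alpha$, and specifying $b$ and $h$ to uniform accuracy $\varepsilon$, costs log-size at most $CA\ell/\varepsilon$.

Given $\widetilde\alpha$, the middle term lies in the convex hull of zero and $d$ fixed vectors in $\mathbb R^{2n}$. By (2), these have norm at most $s\sqrt{15n\lambda}$. Maurey's argument covers this hull at Euclidean radius $\varepsilon\sqrt N$ with log-size at most $Cn^2\lambda\Delta/(N\varepsilon^2)$.

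Two vectors of $T(u,N,A)$ with the same description are at distance at most $4\varepsilon\sqrt{2N}+2\varepsilon\sqrt N\le8\varepsilon\sqrt N$. ∎

The next result concerns the constrained SAM and does not need a small oracle risk. By convexity, its condition $R_s>R_{2s}$ holds exactly when $\eta>0$.

**Theorem 5.3** *Consider a distribution in $\mathcal P(1,\lambda)$ with $\pi>0$ and $g=R_s-R_{2s}>0$. Put*

$$r_0=\sqrt{\lambda\Delta}+\frac{s^2}{gn}+\frac1{\sqrt n}.$$

*For $1\le K\le1/r_0$, we have $\mathbb P\{R(\widehat f_0)>R_s+Kr_0\}\le C/(\pi\sqrt K)$.*

**Proof** The function $\beta\mapsto\min_bR(f)$ is finite and convex. By optimality, it has a subgradient $-m$ at $\beta^*$ with $\langle m,\beta^*\rangle=\Lambda s$, where $\Lambda=\max_j\|m_j\|_2$. Hence every additive $f$ satisfies $R(f)-R_s\ge\Lambda s-\langle m,\beta\rangle$. In particular $g\le\Lambda s$.

Choose unit vectors $e_j$ with $m_j=\|m_j\|_2e_j$, and let $\beta_j^\perp$ be the part of $\beta_j$ orthogonal to $e_j$. For $f\in\mathcal F_s$,

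$$R(f)-R_s\ge\Lambda\sum_j\big(\|\beta_j\|_2-|e_j^T\beta_j|\big)\ge\Lambda\sum_{\beta_j\ne0}\frac{\|\beta_j^\perp\|_2^2}{2\|\beta_j\|_2}\ge\frac g{2s^2}\Big(\sum_j\|\beta_j^\perp\|_2\Big)^2.$$

Let $r=Kr_0$ and $\mathcal H=\{f\in\mathcal F_s:R(f)\le R_s+r\}$. On $\mathcal H$ we have $\sum_j\|\beta_j^\perp\|_2\le s\min\{1,\sqrt{2r/g}\}$. By (1), we also have $|b|\le(2+s\sqrt\lambda)/\pi$.

Put $\xi_j=n^{-1}\sum_i\sigma_i\Psi(x_{ij})$. Given the data, $\mathbb E\|\xi_j\|_2\le n^{-1/2}$. Thus (2) and the tail bound in (3) give, as in Maurer et al. (2014),

$$s\,\mathbb E\max_j|e_j^T\xi_j|\le C\sqrt{\lambda\Delta},\qquad s\,\mathbb E\max_j\|\xi_j\|_2\le s/\sqrt n+C\sqrt{\lambda\Delta}.$$

Symmetrization and contraction now yield

$$\mathbb E\sup_{\mathcal H}|R_n-R|\le\frac C\pi\Big(\frac1{\sqrt n}+\sqrt{\lambda\Delta}+s\sqrt{\frac r{gn}}\Big)\le\frac{Cr}{\pi\sqrt K}.$$

If $R(\widehat f_0)>R_s+r$, some point between $f^*$ and $\widehat f_0$ has risk $R_s+r$ and empirical risk at most $R_n(f^*)$. Then $\sup_{\mathcal H}|R_n-R|\ge r/2$. Apply Markov's inequality. ∎

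### 5.2 The Minimax Remainder

For the lower bounds, assume there are nodes $t_0,\ldots,t_p\in[0,1]$ such that

$$\frac1{p+1}\sum_{l=0}^p\psi_k(t_l)\psi_{k'}(t_l)=\mathbf 1\{k=k'\},\qquad 0\le k,k'\le p. \tag{9}$$

The nodes $t_l=(l+1/2)/(p+1)$ work for the cosine basis, and for the Walsh basis when $p+1$ is a power of two. Define

$$\mathcal M_\tau=\inf_{\widehat f\in\mathcal F_{(1+\tau)s}}\ \sup_{\mathcal P(L,\lambda)}\{\mathbb ER(\widehat f)-R_s\},$$

where the infimum is over all estimators with values in $\mathcal F_{(1+\tau)s}$.

**Theorem 5.4** *Assume (9), $d\ge n^3$, $\lambda\ge\min(1,8/p)$ and $s^2\lambda\ge C_0$, where $C_0$ depends only on $\kappa$. For all $L,\tau\in[0,1]$, with $\Delta/0=\infty$,*

$$\mathcal M_\tau\asymp s\sqrt{\frac Ln}+\min\Big\{\sqrt{\lambda\Delta},\ \sqrt{L\Delta}+\frac\Delta\tau\Big\}.$$

*The rate for $\tau=1$ is also the minimax rate over all estimators, additive or not.*

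In particular, $\mathcal M_0\asymp s\sqrt{(L+\lambda\log d)/n}$. The proof uses two classical facts: a form of Kashin's (1977) theorem, and the hypercube bound of Devroye and Lugosi (1995). We prove the versions needed here.

**Lemma 5.5** *For every $h\ge1$ there is $K\in\{\pm1\}^{h\times64h}$ such that $K[-1,1]^{64h}\supset\sqrt h\,[-1,1]^h$.*

**Proof** Choose independent uniform signs. For a unit vector $v$, Khintchine's inequality gives $\mathbb E\|K^Tv\|_1\ge32h$. Symmetrization and contraction give

$$\mathbb E\sup_{\|v\|_2=1}\big(\mathbb E\|K^Tv\|_1-\|K^Tv\|_1\big)\le2\sqrt{64h\cdot h}=16h.$$

So some $K$ satisfies $\|K^Tv\|_1\ge16h\|v\|_2\ge\sqrt h\|v\|_1$ for all $v$. This compares the support functions of the two sets. ∎

**Lemma 5.6** *Let $X$ put mass $u/M$ on each of $M$ disjoint cells, and the remaining mass on a disjoint background set. Suppose that for each $\sigma\in\{\pm1\}^M$, some $f_\sigma\in\mathcal F_s$ equals $\sigma_i$ on cell $i$ and is at least one on the background. Then the following hold for every estimator.*

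*(a) If $u=M/(2n)$, some law of $Y$ given $X$ has $R_s=0$ and $\mathbb ER(\widehat f)\ge M/(4n)$.*

*(b) If $u\ge M/n$, some law of $Y$ given $X$ has $R_s\le u$ and $\mathbb ER(\widehat f)-R_s\ge\frac18\sqrt{uM/n}$.*

**Proof** Draw $\sigma$ uniformly and label the background $+1$.

For (a), label cell $i$ by $\sigma_i$. It is unobserved with probability at least $1/2$, and then the mean loss on it is at least one.

For (b), let $\mathbb E[Y\mid X]=\delta\sigma_i$ on cell $i$, with $\delta=\frac14\sqrt{M/(nu)}$. Then $R(f_\sigma)=u(1-\delta)$. The sample laws for two vectors differing only in $\sigma_i$ have Kullback–Leibler divergence at most $4nu\delta^2/M$. By Pinsker's inequality, their total variation distance is at most $1/2$. We may clip $\widehat f$ to $[-1,1]$. Then $\mathbb E\,\sigma_i\widehat f(x)\le1/2$ on cell $i$, so its average risk is at least $u(1-\delta/2)$. ∎

**Proof of Theorem 5.4** The upper bound follows from Theorem 4.2. Put $\tau'=\tau+\sqrt{\Delta/\lambda}$. It suffices to prove lower bounds of the orders

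$$\Delta,\qquad \sqrt{\min(L,\lambda)\Delta},\qquad s\sqrt{L/n},\qquad \Delta/\tau'.$$

The first three will hold for all estimators. Since $n\ge s^2\ge C_0$, we may take $s$, $n$ and $d$ to be large.

All coordinates will take values in the nodes. By (9), any vector $v\in\mathbb R^{p+1}$ of node values is realized by $\bar v+\beta^T\Psi$, where $\bar v$ is its mean and

$$\|\beta\|_2=\kappa\sqrt{p/(p+1)}\,\|v-\bar v\mathbf 1\|_2. \tag{10}$$

Also $\sum_l\Psi(t_l)\Psi(t_l)^T\preceq2I$. So the design condition holds if no node has probability above $\lambda/2$. It is automatic if $\lambda=1$.

*Step 1: binary coordinates.* Let $\chi_j=-1$ if $X_j=t_0$, and $\chi_j=1$ otherwise. We specify a design through $\chi$: when $\chi_j=1$, draw $X_j$ independently and uniformly from $t_1,\ldots,t_p$. The background is $\chi=(1,\ldots,1)$. The design condition holds if the background has mass at least $1-\lambda/2$.

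By (10), $\chi_j$ has norm $\rho=2\kappa p/(p+1)\ge1$. Put $S=s/\rho$. Conditioning on $\chi$ acts on node values as an orthogonal projection that fixes constants. Thus every additive $f$ satisfies

$$\mathbb E[f(X)\mid\chi]=b'+\sum_jw_j\chi_j,\qquad \|w\|_1\le\|f\|/\rho. \tag{11}$$

Let $r=\lfloor\frac16\log_2d\rfloor$, $M=hr$ and $\mathcal J=[64h]\times\{\pm1\}^r$. For $i=(i_1,i_2)\in[h]\times[r]$, define $\chi^i\in\{\pm1\}^{\mathcal J}$ by $\chi^i_{(a,v)}=K_{i_1a}v_{i_2}$. For every $z\in[-1,1]^M$ there is a probability vector $\theta$ on $\mathcal J$ with

$$\langle\theta,\chi^i\rangle=\frac{z_i}{64\sqrt h}\quad\text{for all }i. \tag{12}$$

To see this, use Lemma 5.5 to solve $Kc^l=\sqrt h\,z_{\cdot l}$ with $c^l\in[-1,1]^{64h}$. Let $\theta$ be the law of $(a,v)$, where $a$ is uniform and $\mathbb E[v_l\mid a]=c^l_a$.

Take $h=\lfloor(S/64)^2\rfloor$ and the cells $\chi=\chi^i$, with unused signs set to $+1$. This uses $64h2^r\le d$ coordinates. By (12), the functions $f_\sigma=64\sqrt h\,\langle\theta,\chi\rangle$ satisfy the hypothesis of Lemma 5.6. Here $M\asymp n\Delta$ and $M\le n\lambda$.

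Part (a) gives the lower bound $\Delta$. Part (b) with $u=\min(L,\lambda)/2$ gives the second lower bound. If $u<M/n$, the second bound already follows from the first.

*Step 2: the term $s\sqrt{L/n}$.* By Step 1 we may assume $L>\lambda$. For this step only, take

$$r=\lceil L/\lambda\rceil\le2/\lambda\le p/4,\qquad h=\lfloor s^2/(182^2\kappa^2r)\rfloor\ge1.$$

Name $2r$ of the nodes $t(l,\pm1)$, $l\le r$. In cell $(i,l)\in[h]\times[r]$, coordinate $a\le64h$ equals $t(l,K_{ia})$. On the background, and for unused coordinates, draw uniformly from the other nodes.

Solve $Kc^l=\sqrt h\,\sigma_{\cdot l}$ with $c^l\in[-1,1]^{64h}$. Let $f_a$ equal $\pm c_a^l/\sqrt h-1/(64h)$ at $t(l,\pm1)$, and zero at the other nodes. Then $f_\sigma=1+\sum_af_a(x_a)$ equals $\sigma_{il}$ on cell $(i,l)$ and one on the background. By (10), $\|f_\sigma\|\le182\kappa\sqrt{hr}\le s$.

With $u=L/2$, no node has probability above $\lambda/2$. Also $hr\asymp s^2$ and $hr\le nu$. Lemma 5.6(b) gives the third lower bound.

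*Step 3: the cost of the constraint.* By Step 1 we may assume $\tau'\le1/4$. Use the vectors $\chi^i$ of Step 1 with $h=\lfloor(S/(1664\tau'))^2\rfloor\ge1$. Then

$$M\asymp n\Delta/\tau'^2,\qquad M\le n\lambda/2.$$

Let $\mu$ and $a$ be $2/S$ and $12\tau'/S$, rounded up to multiples of $1/(2n)$. Since $S\le\sqrt n$ and $\tau'\ge S/\sqrt n$,

$$\mu\le3/S\le1/2,\qquad 4\tau'\mu\le a\le13\tau'/S\le1/(128\sqrt h).$$

For $\sigma\in\{\pm1\}^M$, define a latent vector $Z\in[-1,1]^{\{0\}\cup\mathcal J}$ as follows.

- With probability $\lambda/4$, let $Z=(\mu,0,\ldots,0)$.
- For each $i$ and each sign, with probability $1/(4n)$, let $Z=(\mp a\sigma_i,\ \mu\mathbf 1\pm\chi^i/2)$.

The remaining mass, at least $1-\lambda/2$, goes to the background with label $+1$.

Given $Z$, draw $Y$ uniformly. Represent each entry $Z_j$ by a group of $4n$ binary coordinates, drawn uniformly among the sign vectors with average $YZ_j$. This is possible because $Z_j$ is a multiple of $1/(2n)$. It uses $4n(1+64h2^r)\le512d^{5/6}\le d$ coordinates.

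By (12), choose $\theta$ with $\langle\theta,\chi^i\rangle=2a\sigma_i$. The vector $(1,\theta)/\mu$ has $\ell_1$ norm at most $S$ and inner product one with every value of $Z$. Spreading its entries evenly over the groups gives a function in $\mathcal F_s$ with zero loss, including on the background. So each of these distributions belongs to $\mathcal P(0,\lambda)$.

Now let $\widehat f\in\mathcal F_{(1+\tau)s}$. Let $\bar w_j$ be the sum of its weights in (11) over group $j$. The intercept cancels because $Y$ is uniform given $Z$. By Jensen's inequality, the mean loss given $Z$ is at least $(1-\langle\bar w,Z\rangle)_+$. Furthermore,

$$\mu\|\bar w\|_1\le(1+\tau)\big(2+S/(2n)\big)\le2+2\tau'.$$

The first value of $Z$ incurs loss at least $\zeta=(1-\mu\bar w_0)_+$, and $\mu\sum_{j\in\mathcal J}\bar w_j\le1+2\tau'+\zeta$. Hence the two losses in pair $i$ sum to at least

$$\Big|\tfrac12\sum_{j\in\mathcal J}\bar w_j\chi^i_j-a\bar w_0\sigma_i\Big|-2\tau'-\zeta.$$

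Draw $\sigma$ uniformly. With probability at least $1/2$, pair $i$ does not occur in the sample. On that event $\sigma_i$ is independent of $\widehat f$, so the absolute value has conditional mean at least $a|\bar w_0|\ge4\tau'(1-\zeta)\ge4\tau'-\zeta$. Therefore

$$\mathbb ER(\widehat f)\ge\mathbb E\Big[\frac{\lambda\zeta}4+\frac1{4n}\sum_i\mathbf 1\{\text{pair }i\text{ unobserved}\}(2\tau'-2\zeta)\Big]\ge\frac{M\tau'}{4n}\asymp\frac\Delta{\tau'}.$$

The second inequality uses $M\le n\lambda/2$. ∎

For the Walsh basis, each node may be spread uniformly over its dyadic interval without affecting the proof. For $\lambda<1$, the lower bounds then hold with marginal densities at most $p\lambda$, which covers the setting of Section 1.

## 6 Conclusions

The remainder in the oracle inequality for the SAM has two parts. The cost of estimating the component functions shrinks with the oracle risk, and it is of order $p/n$ when the constraint binds by a fixed amount. The cost of selecting variables shrinks with the oracle risk only if the estimator may exceed the radius of the oracle. Theorem 5.4 gives the exact exchange between the two radii and the remainder. It also shows that the bound of Maurer et al. (2014) cannot be improved in the worst case when $L$ is of constant order.

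Some questions remain. The tuning in Theorems 4.2 and 5.1 uses the bounds $L$ and $\lambda$, and the lower bound assumes $d\ge n^3$. We do not know whether the SAM itself attains the minimax rate without additional logarithmic factors.
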